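# A Doubly Exponential Time–Memory Trade-Off in Branch-and-Cut for Two-Stage Stochastic Mixed-Binary Programs With Continuous First-Stage Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Ntaimo and Sen proved finite termination of a disjunctive decomposition algorithm for two-stage stochastic programs with continuous first stage and mixed-binary recourse. Their theorem bounds neither the number of steps nor the number of stored cuts. This paper establishes a trade-off between the two. For problems with finitely many scenarios, a finite optimal value and $n$ binary variables per scenario, we give an algorithm that stores at most $s\ge3$ cuts per scenario and finds an $\varepsilon$-optimal solution. Its number of iterations is bounded independently of $s$ and $\varepsilon$. For $s\le n^{1/8}$ an iteration takes $2^{2^{O(n/s)}}\log(2M/\varepsilon)$ rounds of cuts, where $M$ depends on the data. With $n$ stored cuts one may take $\varepsilon=0$. Conversely, let $n$ be large, $3\le s\le n^{1/8}$ and $\varepsilon\le1/4$. On an instance with $2^n$ constraints, every method that branches only in the first stage and takes its bounds from linear programs with $s$ stored cuts needs $2^{2^{\Omega(n/s)}}\log(1/\varepsilon)$ rounds, even if its disjunctions on the binary variables have $2^{n/4}$ terms.

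**Keywords** stochastic programming · disjunctive decomposition · branch-and-cut · time–memory trade-off

## 1 Introduction

In two-stage stochastic mixed-integer programming (SMIP), a decision is made before the data are known and is then corrected by a mixed-integer recourse decision. We study the problem

$$\min_{x\in X}\ c^\top x+E[f(x,\tilde\omega)],\tag{1}$$

where, for each scenario $\omega\in\Omega$,

$$f(x,\omega)=\min\{q(\omega)^\top y:\ W(\omega)y\ge r(\omega)-T(\omega)x,\ y=(z,u),\ z\in\{0,1\}^n,\ u\ge0\}\tag{2}$$

and $n\ge1$. Our assumptions are:

**(A1)** There are finitely many scenarios, each with positive probability.

**(A2)** $X=\{x\in\mathbb R^{n_1}_+ : Ax\ge b\}$.

**(A3)** The optimal value $F^*$ of (1–2) is finite.

Assumption (A3) is necessary for an optimal solution to exist. We assume neither fixed nor relatively complete recourse.

The disjunctive decomposition ($D^2$) method of Sen and Higle [16] strengthens the scenario linear programs (LPs) by lift-and-project cuts [4] whose coefficients are shared among scenarios. Ntaimo and Sen [13] extended it to continuous $x$ by branching on the breakpoints of the right-hand sides of the cuts, and proved that their $D^2$-CBAC algorithm is finite. Cuts accumulate along each path of its tree, and the authors identify their storage as a concern.

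Other methods that partition the first-stage domain appear in [2, 14, 17]. More recent convergent methods use reverse norm cuts [1], scaled cuts [11], ReLU Lagrangian cuts [8] or nonlinear dual decomposition [18]. To our knowledge, none of these works determines how many second-stage cuts must be kept, or what it costs to keep fewer.

Such questions are studied in proof complexity. The closest result is that of Galesi, Pudlák and Thapen [10]: five stored inequalities suffice for a Chvátal–Gomory refutation of any infeasible pure binary system. We borrow their idea of recording a lexicographic sweep in one inequality, although rounding is not available for a continuous recourse cost. Trade-offs in which limiting one resource pushes another beyond its unrestricted worst case are known for resolution [6, 15].

We replace the finiteness theorem of [13] by a quantitative theorem for each number $s\ge3$ of stored cuts (Theorem 2). For large $n$ and $s\le n^{1/8}$, we prove that its doubly exponential dependence on $n/s$ is unavoidable within the framework of Section 2, even with split cuts or multi-term disjunctions (Theorem 3). For single-variable disjunctions, we also show that linear convergence requires three stored cuts and that closing the gap exactly requires $n$ (Proposition 4). These are worst-case results. The algorithm examines all binary assignments, and its cuts need not separate the current LP solution.

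Section 2 fixes the framework and Section 3 constructs the cuts. The algorithm and its convergence theorem follow in Section 4, and the lower bounds in Section 5. Sections 6 and 7 contain an example and conclusions.

## 2 Preliminaries

A node of the first-stage tree has a polyhedral region $Q\subseteq X$. Its *scenario LP* for $\omega$ is (2) with $z\in[0,1]^n$ and a *pool* of cuts in $y$, whose right-hand sides depend on $x$.

A *round* replaces the pool. For each cut of the new pool there must be an index $j$ such that, for all $x\in Q$, the cut holds at every point of the current scenario LP with $z_j\in\{0,1\}$. In particular, a round may keep, weaken, combine or discard cuts.

An *$s$-cut method* with tolerance $\varepsilon$ is one with the following properties.

- It branches only on $x$.
- Its pools contain at most $s$ cuts and arise from the empty pool by rounds at a node and its ancestors.
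- Its optimality cuts underestimate the expected value of these scenario LPs.
- It stops only when the master program of every leaf has value at least $F^*-\varepsilon$.

Optimality cuts and branching constraints are not counted in $s$. The theorem to be improved places no limit on the pool.

**Theorem 1** [13] *Let (A1) and (A2) hold, let $W$ be deterministic, and let $f<\infty$ on $X\times\Omega$. Then $D^2$-CBAC reaches an optimal solution in finitely many steps.*

*Proof* This is Theorem 2 of [13]. It is not used below. ∎

Write $\theta=q^\top y$, $q=(q_z,q_u)$ and $W=(W_z,W_u)$, omitting $\omega$ where possible. A *profile* $\boldsymbol\sigma=(\sigma_\omega)$ assigns a binary vector to each scenario. Fixing $z=\sigma_\omega$ in every scenario turns (1–2) into an LP. Let $F(\boldsymbol\sigma)$ be its value. Its dual is

$$\max\{b^\top\psi+E[q_z^\top\sigma_\omega+\lambda_\omega^\top(r-W_z\sigma_\omega)]:\ A^\top\psi+E[T^\top\lambda_\omega]\le c,\ W_u^\top\lambda_\omega\le q_u,\ \psi,\lambda\ge0\}.\tag{3}$$

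The feasible set of (3) does not depend on the profile. By (A3) it contains a point $(\psi^0,\lambda^0)$. For $\kappa\ge\|\lambda^0\|_\infty$, let $F_\kappa(\boldsymbol\sigma)$ be the value of (3) with the added bounds $\lambda\le\kappa$. Put

$$D(\omega)=\{\lambda:0\le\lambda\le\kappa,\ W_u^\top\lambda\le q_u\},\qquad M=\max\Big\{1,\ \max_{\omega,\ \lambda\in D(\omega)}\|q_z-W_z^\top\lambda\|_\infty\Big\}.$$

Given $\bar x\in X$ and $\sigma\in\{0,1\}^n$, define

$$a_\sigma(x,\omega)=q_z^\top\sigma+\lambda^\top(r-Tx-W_z\sigma),$$

where $\lambda$ is a vertex of $D(\omega)$ that maximizes this expression at $x=\bar x$. For a full or partial assignment $\sigma$, let

$$d_\sigma(z)=\sum_{i:\sigma_i=0}z_i+\sum_{i:\sigma_i=1}(1-z_i).$$

**Lemma 1** *(a) For every $x$, each point of the scenario LP satisfies*

$$\theta+Md_\sigma(z)\ge a_\sigma(x,\omega).\tag{4}$$

*(b) $F_\kappa(\boldsymbol\sigma)\le c^\top\bar x+E[a_{\sigma_\omega}(\bar x,\omega)]$.*

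*(c) For all large $\kappa$, $F_\kappa(\boldsymbol\sigma)\le F^*+1$ implies $F_\kappa(\boldsymbol\sigma)=F(\boldsymbol\sigma)$.*

*Proof* For $\lambda\in D(\omega)$ we have $\theta\ge\lambda^\top(r-Tx)+(q_z-W_z^\top\lambda)^\top z$, which gives (a). Every feasible point of (3) satisfies $b^\top\psi\le(c-E[T^\top\lambda_\omega])^\top\bar x$, which gives (b). If $F(\boldsymbol\sigma)$ is finite, then (3) has an optimal solution, and it obeys the bounds for large $\kappa$. Otherwise (3) is unbounded and $F_\kappa(\boldsymbol\sigma)\to\infty$. There are finitely many profiles, so (c) follows. ∎

Inequality (4) has the form of the integer L-shaped cut [12], written in the recourse variables.

## 3 The Limited-Memory Approach

We first generate cuts for the model system

$$\xi+Md_\sigma(z)\ge0\quad(\sigma\in\{0,1\}^n),\qquad z\in[0,1]^n.\tag{5}$$

A *schedule* is a sequence of rounds for (5) that starts with the empty pool and derives $\xi+\varepsilon\ge0$. Its basic operation is the following sweep.

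**Lemma 2** *Let $w$ be affine and let $w\ge0$ be in the pool. Consider a block of $m$ binary variables. Suppose that $w+d_\tau(z)\ge1$ is supplied on request for each assignment $\tau$ of the block. Then $w\ge2^{-5^m}$ can be derived in $3\cdot2^m-2$ rounds, with one further place in the pool and one request for each $\tau$.*

*Proof* Put $\chi_i=2^{5^i}$. For an assignment $\tau$ of all but the last $i$ variables of the block, write

$$U=w+\sum_{l:\tau_l=0}z_l,\qquad \bar U=\sum_{l:\tau_l=1}(1-z_l).$$

Let $Y,Z$ be affine functions that are nonnegative whenever $w\ge0$ and $z\in[0,1]^n$. We show by induction on $i$ that $3\cdot2^i-2$ rounds turn the cut

$$1+Y-\chi_i\bar U-Z\ge0\qquad\text{into}\qquad\chi_i(Y+U)-Z\ge1.\tag{6}$$

The lemma is the case $i=m$, $Y=Z=0$.

For $i=0$, add $Y\ge0$ and twice the requested inequality $U+\bar U\ge1$.

For $i\ge1$, let $\chi=\chi_{i-1}$, so that $\chi_i=\chi^5$, and let $z_j$ be the next variable. Put $Z_1=Z+(\chi^5-\chi)\bar U$ and $Y_1=\chi(Y+U)$. The induction hypothesis for $(\tau,0)$, with the pair $(Y,Z_1)$, yields

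$$Y_1+\chi z_j-Z_1\ge1.$$

In one round replace this cut by

$$\chi+\chi^2Y_1-\chi^2(\bar U+1-z_j)-Z\ge0.\tag{7}$$

To justify (7), note that $Z_1\ge Z+\chi^2\bar U$. If $z_j=1$, the old cut gives $\chi+\chi^2Y_1\ge Z_1$. If $z_j=0$, it gives $\chi^2Y_1\ge\chi^2+Z_1$. In both cases (7) holds.

After division by $\chi$, (7) is the first cut of (6) for $(\tau,1)$, with the pair $(\chi Y_1,Z/\chi)$. The induction hypothesis therefore yields

$$\chi^4(Y+U)+\chi^2U-Z\ge\chi.$$

Since $\chi\ge2$, one more round weakens this to the second cut of (6). ∎

**Proposition 1** *(a) Let $s\ge3$, $0<\varepsilon\le1$, $k=\lfloor(s-1)/2\rfloor$ and $m=\lceil n/k\rceil$. There is a schedule with pools of at most $s$ cuts and at most*

$$4^{k5^m}\log_2(4Mn/\varepsilon)\tag{8}$$

*rounds.*

*(b) For $\varepsilon=0$ there is a schedule with pools of at most $n$ cuts and $2^n-1$ rounds.*

*Proof* Let $C(\sigma,\gamma)$ denote the inequality $\xi+Md_\sigma(z)+\gamma\ge0$.

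(a) Divide the variables into $k$ blocks of size at most $m$. Let $\sigma$ assign all but the last $i$ blocks, and let $\gamma>0$. We claim that a stored cut $C(\sigma,\gamma)$ can be replaced by $C(\sigma,\gamma/2)$ within $R_i=4^{i5^m}$ rounds, using $2i$ further places. For $i=0$ this follows from (5).

For $i\ge1$, suppose that the stored cut is $C(\sigma,\gamma')$ with $\gamma/2<\gamma'\le\gamma$. Write it as $w\ge0$, where $w=2(\xi+Md_\sigma+\gamma')/\gamma'$. Apply Lemma 2 to the next block, and answer the request for $\tau$ as follows.

1. Add $C((\sigma,\tau),\gamma')$, which follows from $w\ge0$.
2. By induction, replace it by $C((\sigma,\tau),\gamma'/2)$. This cut reads $w+(2M/\gamma')d_\tau\ge1$.
3. For each variable $z_j$ of the block in turn, change the coefficient of its term in $d_\tau$ to $1$. The cut is unchanged where $z_j=\tau_j$, and follows from $w\ge0$ where $z_j=1-\tau_j$.

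The answer is discarded after use, so $2+2(i-1)$ further places suffice. A sweep, with the update of the stored cut, takes at most $2^m(R_{i-1}+m+4)$ rounds. It lowers $\gamma'$ by at least $\gamma/(4\chi_m)$, so $2\chi_m$ sweeps suffice. The claim follows because $2\chi_m2^m(m+5)\le4^{5^m}$.

Now store $C(\emptyset,Mn)$, which follows from (5), and apply the claim $\lceil\log_2(Mn/\varepsilon)\rceil$ times.

(b) The cut $C(\sigma,0)$ follows from $C((\sigma,0),0)$ and $C((\sigma,1),0)$ by the disjunction on the next variable. Derive the first of these, keep it while deriving the second, and replace both. With $i\ge1$ unassigned variables this takes $i$ places and $2^i-1$ rounds. ∎

Part (b) is the simulation of branch-and-bound by cuts of Dash [7] and Basu et al. [5, Theorem 2.1], carried out depth first.

We now apply a schedule to all scenarios at once. A *pass* at a node with region $Q$ and trial point $\bar x\in Q$ begins with empty pools and $v(\cdot,\omega)=a_{0}(\cdot,\omega)$, where $0$ is the zero assignment. It runs the schedule with $\xi=\theta-v(x,\omega)$. Before a round uses the inequality of (5) indexed by $\sigma$, the pass computes $a_\sigma(\cdot,\omega)$ for each $\omega$ and compares it with $v(\cdot,\omega)$ by linear programming over $Q$.

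1. If $a_\sigma\ge v$ on $Q$, it keeps $v$.
2. Otherwise, if $a_\sigma\le v$ on $Q$, it sets $v\leftarrow a_\sigma$.
3. Otherwise the pass is *interrupted*, and $Q$ is divided by the hyperplane $a_\sigma=v$.

The last case is the branching idea of [13], applied to the right-hand side $\min\{v,a_\sigma\}$.

**Proposition 2** *Each round of a pass is a round for every scenario LP on $Q$. A completed pass derives $\theta\ge v(x,\omega)-\varepsilon$ for all $\omega$.*

*Proof* After the comparison, (4) implies the required inequality of (5) on $Q$. Every cut of the schedule has a nonnegative coefficient on $\xi$, since $\xi$ is unbounded above in (5). Lowering $v$ therefore only weakens the stored cuts, and this can be absorbed into the next round. ∎

The coefficients of the cuts in $(\theta,z)$ are common to all scenarios. If $q$ is deterministic, so are their coefficients in $y$.

## 4 A Branch-and-Cut Algorithm

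### 4.1 The Limited-Memory Algorithm

Let $\mathcal L$ be the list of open nodes, $V$ the incumbent value and $\boldsymbol\sigma^*$ the incumbent profile. The master program of a node minimizes $c^\top x+\eta$ over $x\in Q$, subject to the optimality cuts of the node.

**Step 0. Initialization.** Find a feasible point $(\psi^0,\lambda^0)$ of (3). Set $\kappa=\max\{1,\|\lambda^0\|_\infty\}$.

**Step 1. Root node.** Compute $M$ and set $V=\infty$. Let $\mathcal L$ consist of one node, with region $X$ and the cut $\eta\ge E[(\lambda^0_\omega)^\top(r-Tx)]-Mn$.

**Step 2. Node selection.** If $\mathcal L=\emptyset$, go to Step 5. Otherwise remove a node from $\mathcal L$ and find a solution $(\bar x,\bar\eta)$ of its master program. If $c^\top\bar x+\bar\eta\ge V-\varepsilon$, fathom the node and repeat Step 2.

**Step 3. Cut generation and branching.** Run a pass at $\bar x$. If it is interrupted, add the two children to $\mathcal L$, each with the optimality cuts of the parent, and go to Step 2.

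**Step 4. Update.** Add the cut $\eta\ge E[v(x,\omega)]-\varepsilon$ and return the node to $\mathcal L$. If $c^\top\bar x+E[v(\bar x,\omega)]<V$, store this value as $V$, and store the assignments that supplied the functions $v(\cdot,\omega)$ as $\boldsymbol\sigma^*$. Go to Step 2.

**Step 5. Termination.** Solve the two-stage LP defining $F(\boldsymbol\sigma^*)$. If $F(\boldsymbol\sigma^*)\le V$, return its solution. Otherwise double $\kappa$ and go to Step 1.

Pools are emptied after each pass, so open nodes hold no second-stage cuts.

### 4.2 Algorithm Convergence

**Theorem 2** *Let (A1–A3) hold, and let either (a) $s\ge3$ and $0<\varepsilon\le1$, or (b) $s\ge n$ and $\varepsilon=0$. With the corresponding schedule of Proposition 1, the algorithm is an $s$-cut method. It returns a feasible solution of value at most $F^*+\varepsilon$ after finitely many steps.*

*The numbers of nodes and passes, and the values of $M$, are bounded independently of $s$ and $\varepsilon$. The number of rounds in a pass is at most (8) in case (a) and $2^n-1$ in case (b).*

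*In case (a) the solution is optimal for all sufficiently small $\varepsilon$. For rational data it suffices that $\log(1/\varepsilon)$ exceed a fixed polynomial in the input size.*

*Proof* Fix $\kappa$. The two inequalities in the proof of Lemma 1 show that the cut of Step 1 is valid and bounds every master program from below. All regions are nonempty, so every master program has a solution.

Each $D(\omega)$ has finitely many vertices. Hence finitely many functions $a_\sigma$ and branching hyperplanes can occur. A hyperplane is used at most once on a path, which bounds the tree.

There are also finitely many tuples $(v(\cdot,\omega))_\omega$. If a completed pass repeats an optimality cut of its node, then after the update

$$c^\top\bar x+\bar\eta\ge c^\top\bar x+E[v(\bar x,\omega)]-\varepsilon\ge V-\varepsilon,$$

and the node is fathomed when next selected. Thus Step 5 is reached after a number of passes bounded independently of $s$ and $\varepsilon$.

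By Proposition 2 the optimality cuts are valid on their regions. The fathomed regions cover $X$, so $V\le F^*+\varepsilon$ in Step 5. Any returned solution therefore has the stated accuracy, and at termination all leaf bounds are at least $V-\varepsilon\ge F^*-\varepsilon$.

Lemma 1(b) gives $F_\kappa(\boldsymbol\sigma^*)\le V\le F^*+1$. By Lemma 1(c), the test in Step 5 succeeds once $\kappa$ exceeds a threshold that depends only on the data. This bounds the number of doublings and the values of $M$.

Finally, the returned value is one of the finitely many numbers $F(\boldsymbol\sigma)$. It equals $F^*$ if $\varepsilon$ is less than every positive difference between them. For rational data the finite values are optimal values of LPs of polynomial size, so their encoding lengths are polynomially bounded. ∎

## 5 The Cost of Limited Memory

For $3\le s\le n^{1/8}$, the bound (8) is $2^{2^{O(n/s)}}\log(2M/\varepsilon)$. We now show that this form is best possible.

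### 5.1 A Worst-Case Instance

Let $n\ge3$, $X=[0,1]$ and $c=0$. Take one scenario, with

$$f(x,\omega)=\min\{u:\ u+d_\sigma(z)\ge1\ \ (\sigma\in\{0,1\}^n),\ z\in\{0,1\}^n,\ u\ge0\}.\tag{9}$$

Here $F^*=1$. With $\lambda^0=0$, the algorithm has $M=1$ and makes one pass. The LP relaxation is

$$u\ge\max\{0,1-\delta(z)\},\qquad\text{where }\delta(z)=\sum_i\min\{z_i,1-z_i\}.$$

We also allow *wide rounds*. In a wide round each cut may use its own disjunction, consisting of at most $2^{n/4}$ convex subsets of $z$-space that cover $\{0,1\}^n$. For $n\ge4$ this includes ordinary rounds and all split cuts.

Fix $x\in X$. Before stopping, an $s$-cut method must form a scenario LP whose value at $x$ is at least $1-\varepsilon$. Consider the $N$ rounds that produce it from the empty pool.

A valid cut that does not involve $u$ holds on the whole cube and can be ignored. Every other valid cut has the form $u\ge g(z)$, with $g$ affine and $g\le1$ on the cube. Let $\mathcal P_t$ consist of the zero function and the functions $g$ stored after round $t$. Put $G_t=\max_{g\in\mathcal P_t}g$ and $H_t=1-G_t$. Then $0\le G_t\le1$ and $G_0=0$.

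**Lemma 3** *At every vertex of the cube, $H_N\le2\varepsilon$. In a wide round, $G_{t+1}>G_t$ holds at no more than $2s\,2^{n/4}$ vertices.*

*Proof* At the center of the cube $\delta\ge1$, so some $g\in\mathcal P_N$ is at least $1-\varepsilon$ there. This value is the average of $g$ over any two opposite vertices. Since $g\le1$, the first claim follows.

Let $g$ be a new cut and $K$ a term of its disjunction. On $K\cap[0,1]^n$ we have $g\le\max\{G_t,1-\delta\}$. The subset on which $g>G_t$ is convex, and $\delta<1$ on it. The midpoint of two nonadjacent vertices has $\delta\ge1$. So this subset contains at most two vertices. ∎

### 5.2 Slow Growth of Maxima of Affine Functions

In this subsection $\mathcal P_0,\dots,\mathcal P_N$ are arbitrary nonempty sets of at most $s$ affine functions, with maxima $G_t$. *Points* are vertices of the cube, and *intervals* are intervals of integer times. We assume that $0\le G_t\le1$ at all points, and that for each $t$ the inequality $G_{t+1}>G_t$ holds at no more than $2^{n/3}$ points.

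**Proposition 3** *Let $n$ be sufficiently large and $s\le2n^{1/8}$. If at least $2^{5n/6}$ points satisfy $G_0=0$ and $G_N\ge1/2$, then $\log_2N>2^{n/(30s)}$.*

The proof passes repeatedly to a smaller set of points and a subinterval. Each time, one more member of $\mathcal P_t$ is forced to stay low at these points, while $G_t$ still rises there. This cannot happen $s$ times.

Put $d=s^3$, assume $d\le n$, and let $\Gamma=(n+1)^{4\sqrt{dn}}$. A nonempty set $R$ of points is a *core* if the following holds for every family of at most $d$ affine functions $\ell_i$:

> If $\min_i|\ell_i|\le1$ at all but at most $|R|/\Gamma$ points of $R$, then $\min_i|\ell_i|\le\Gamma$ at every point of $R$.

This notion is related to coresets for covering by slabs [9].

**Lemma 4** *Every nonempty set $S$ of points contains a core of size at least $|S|/\Gamma$.*

*Proof* For $J\subseteq S$, let $\operatorname{rk}(J)$ be the dimension of the space of restrictions to $J$ of polynomials of degree at most $d$. It is at most $D=(n+1)^d$.

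The *index* of a linearly independent set of integer vectors is the index of the lattice they generate in the lattice of integer points of their span. It equals the greatest common divisor of the maximal minors. Let $\Delta(J)$ be the largest index of an independent subset of $\{(\tau,1):\tau\in J\}$. Then $\Delta$ is monotone and $1\le\Delta(J)\le(n+1)!\le(n+1)^n$. Extending an independent set multiplies its index by a positive integer, so $\Delta(J)$ is attained by a basis.

Let $\vartheta=\sqrt{d/n}$. Choose a nonempty $R\subseteq S$ that maximizes

$$|R|\,e^{-\operatorname{rk}(R)/D}\Delta(R)^{-\vartheta}.$$

Comparison with $S$ gives $|R|\ge|S|/\Gamma$. Comparison with subsets $J\subseteq R$ gives two facts.

(i) If $|J|\ge(1-\frac1{2D})|R|$, then $\operatorname{rk}(J)=\operatorname{rk}(R)$, because $(1-\frac1{2D})e^{1/D}>1$.

(ii) If $|J|\ge|R|/(4dD)$, then $\Delta(R)/\Delta(J)\le(4dD)^{1/\vartheta}\le(n+1)^{3\sqrt{dn}}$.

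Now take a family $\ell_i$ as in the definition, and let $J_i=\{\sigma\in R:|\ell_i(\sigma)|\le1\}$. Discard the sets $J_i$ with fewer than $|R|/(4dD)$ points. Since $\Gamma\ge4D$, (i) applies to the union of the others.

Each $\tau\in R$ lies in the affine hull of a remaining $J_i$. Otherwise a product of at most $d$ affine functions would vanish on the union but not at $\tau$, contrary to (i).

Express $(\tau,1)$ in a basis that attains $\Delta(J_i)$. Exchanging $(\tau,1)$ for a basis vector with coefficient $\beta\ne0$ multiplies the index by $|\beta|$. By (ii), all coefficients are at most $(n+1)^{3\sqrt{dn}}$ in absolute value. There are at most $n+1$ of them, so $|\ell_i(\tau)|\le\Gamma$. ∎

For an interval $J$ and a tolerance $e>0$, call an affine function $g$ *persistent at $\tau$ for $(J,e)$* if every $\mathcal P_r$, $r\in J$, has a member $g'$ with $|g'(\tau)-g(\tau)|\le e$.

For $0\le j\le s$, a *$j$-configuration* consists of an interval $I$, a set $S$ of points, a function $B:S\to[0,\infty)$, a *margin* $\mu>0$, and pairs $(I_l,e_l)$, $l=1,\dots,j$. For each $\tau\in S$ we require:

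**(C1)** For every $t\in I$, at least $j$ members of $\mathcal P_t$ are persistent at $\tau$, each for one of the pairs.

**(C2)** $\min_{r\in I_l}G_r(\tau)+\Gamma^{s-j}e_l\le B(\tau)$ for all $l$.

**(C3)** $\min_{r\in I}G_r(\tau)\le B(\tau)$ and $G_{\max I}(\tau)\ge B(\tau)+\mu$.

By (C2), the persistent members have value at most $B(\tau)$ at $\tau$. So by (C1) and (C3), an $s$-configuration has $S=\emptyset$.

A point $\tau\in S$ is *alive* at $t\in I$ if $G_r(\tau)>B(\tau)$ for all $r\in I$ with $r\ge t$. Put $C=4\Gamma^s$. For a core $R$, put $\nu=|R|/(6s\Gamma)$.

**Lemma 5** *Take a $j$-configuration with $j<s$, a core $R\subseteq S$, an interval $J=[a,b]\subseteq I$ and $\alpha>0$. Suppose that, for each $t\in J$, all but at most $3\nu$ points of $R$ are alive at $a$ and satisfy $|G_t-G_a|\le\alpha/C$. Then the points $\tau\in R$ with*

$$G_b(\tau)\ge\max\Big\{B(\tau),\min_{r\in J}G_r(\tau)\Big\}+\alpha\tag{10}$$

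*form the point set of a $(j+1)$-configuration with margin $\alpha/2$.*

*Proof* Let $I_{j+1}=J$ and $e_{j+1}=2\alpha/C$. The new configuration has interval $J$, pairs $(I_l,\Gamma e_l)$ for $l\le j+1$, and function $\max\{B,\min_{r\in J}G_r\}+\alpha/2$. Conditions (C2) and (C3) follow from these definitions.

Suppose that (C1) fails at $\tau$ and $t\in J$. Let $\mathcal N$ be the set of members of $\mathcal P_t$ that are not persistent at $\tau$ for any new pair. At most $j$ members lie outside $\mathcal N$.

For $g\in\mathcal N$ and $l\le j+1$, choose a time $r(g,l)\in I_l$ at which persistence fails. The functions

$$(g'-g)/e_l,\qquad g\in\mathcal N,\quad l\le j+1,\quad g'\in\mathcal P_{r(g,l)},\tag{11}$$

number at most $s^3$, and each exceeds $\Gamma$ in absolute value at $\tau$.

All but at most $3\nu(s+1)\le|R|/\Gamma$ points $\sigma\in R$ satisfy the hypothesis at $t$ and at all the times $r(g,j+1)$. Fix such a point. The old configuration gives $j$ members of $\mathcal P_t$ that are persistent at $\sigma$. A member that attains $G_t(\sigma)$ differs from them, because $\sigma$ is alive. So one of these $j+1$ members, say $g$, belongs to $\mathcal N$.

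If $g$ is persistent at $\sigma$ for $(I_l,e_l)$, some function (11) has absolute value at most $1$ at $\sigma$. If $g$ attains $G_t(\sigma)$, the same holds with $l=j+1$ and a member $g'$ that attains $G_{r(g,j+1)}(\sigma)$. This contradicts the definition of a core. ∎

**Lemma 6** *Take a $j$-configuration with $j<s$. Suppose that*

$$\Lambda\ge\max\{40s\Gamma^s,\ \lceil\log_2N\rceil,\ \log_2(4/\mu)\}\qquad\text{and}\qquad|S|\ge2^{n/3}\Lambda^{14}.$$

*Then there is a $(j+1)$-configuration with at least $|S|/\Lambda^{14}$ points and margin at least $\mu/(N\Lambda^{14})$.*

*Proof* Note that $C\le\Lambda/10$, and put $\zeta=\mu/\Lambda^9$. The *gain* of a point over $[a,b]$ is $G_b-G_a$. Its *loss* is the negative part of the gain.

**Case 1.** *For some $[a,b]\subseteq I$, at least $|S|/\Lambda^9$ points are alive at $a$ and gain at least $\zeta$ over $[a,b]$.*

Take a core $R$ of these points by Lemma 4, and put $K=\nu/\Lambda^2$. Then $K\ge|S|/\Lambda^{13}\ge2^{n/3}$.

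For $J=[t,t']\subseteq[a,b]$ with $t<t'$, let $\varphi_0(J)$ be the $\lceil\nu\rceil$-th largest loss over $J$ among the points of $R$. Let $\varphi(J)$ be the maximum of $\sum_i\varphi_0(J_i)$ over all subdivisions of $J$ into consecutive intervals with shared endpoints. Define

$$w(J)=C\varphi(J)+\zeta(t'-t)/N.$$

This function is positive and superadditive. Call $J$ *fast* if more than $K$ points of $R$ gain more than $w(J)$ over it. Let $Z(J)$ be the sum over $R$ of the gains truncated to $[-w(J),w(J)]$. Define $Z^+(J)$ in the same way, with truncation to $[0,w(J)]$.

Suppose that no proper subinterval of $J$ is fast, and split $J$ into $J_1,J_2$. If a point gains at most $w(J_i)$ over each $J_i$, its truncated gain over $J$ is at most the sum of its two truncated gains. At most $2K$ points remain, and for each the excess is at most $2w(J)$. Hence

$$Z(J)\le Z(J_1)+Z(J_2)+4Kw(J).$$

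Halve the list of intervals in any subdivision repeatedly. This takes at most $\Lambda$ levels, so superadditivity gives

$$Z(J)\le\sum_iZ(J_i)+4K\Lambda w(J).\tag{12}$$

The same holds for $Z^+$. Over a unit interval at most $K$ points have positive gain, so subdivision into unit intervals gives

$$Z^+(J)\le5K\Lambda w(J).\tag{13}$$

We claim that a fast interval exists. Suppose not, and apply (12) to a subdivision that attains $\varphi([a,b])$. Use (13) and $Z(J_i)\le Z^+(J_i)-\nu\varphi_0(J_i)$. With $w_0=\zeta(b-a)/N$ and $9K\Lambda C\le\nu$, we obtain

$$Z([a,b])\le9K\Lambda w([a,b])-\nu\varphi([a,b])\le9K\Lambda w_0<|R|w_0.$$

But every point of $R$ gains at least $\zeta\ge w_0$, so $Z([a,b])\ge|R|w_0$. This proves the claim.

Let $J=[t,t']$ be a minimal fast interval, and put $\alpha=w(J)\ge\zeta/N$. Fix $r\in J$ with $r>t$. By (13), at most $5K\Lambda C\le\nu$ points of $R$ gain more than $\alpha/C$ over $[t,r]$. At most $\nu$ lose more than $\alpha/C$, because $\alpha/C\ge\varphi_0([t,r])$. All points of $R$ are alive at $t$. So Lemma 5 applies, and more than $K$ points satisfy (10).

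**Case 2.** *No interval has the property of Case 1.*

A point is *born* at the first time at which it is alive. By (C3) this time exists and is later than $\min I$. At most $2^{n/3}\le|S|/\Lambda^8$ points are born at one time. We can therefore subdivide $I$ into at most $2\Lambda^8$ *windows* $[a,b]$, each with at most $2|S|/\Lambda^8$ births in $(a,b]$.

Discard every point that is alive at the start of some window and gains at least $\zeta$ over it. At least $|S|/2$ points remain. For a remaining point $\tau$, let $\alpha_\tau$ be the value of $G_t(\tau)-B(\tau)$ at the end of its birth window.

The positive gains of $\tau$ over later windows sum to at most $\mu/2$. Hence $\mu/2\le\alpha_\tau\le1$, and the absolute values of its gains over later windows sum to at most $3\alpha_\tau$.

For some $\alpha\ge\mu/2$, at least $|S|/(2\Lambda)$ remaining points have $\alpha\le\alpha_\tau<2\alpha$. Take a core $R$ of them by Lemma 4. Then $\nu\ge|S|/\Lambda^3$, so a window has at most $2\nu/\Lambda^5$ births.

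Call a window *late* if at most $\nu$ points of $R$ are unborn at its start. The late windows contain at least $\nu-2\nu/\Lambda^5\ge\nu/2$ births from $R$. Windows with fewer than $\nu/(8\Lambda^8)$ such births account for at most $\nu/4$ of them. So at least $\Lambda^5/8$ late windows each contain at least $\nu/(8\Lambda^8)$ births from $R$.

Over all windows after their birth windows, the absolute gains of the points of $R$ sum to at most $6\alpha|S|\le6\alpha\nu\Lambda^3$. One of the late windows just found, say $[a,b]$, therefore satisfies

$$\sum_{\tau\in R\text{ alive at }a}|G_b(\tau)-G_a(\tau)|\le48\alpha\nu/\Lambda^2.$$

At most $\nu$ terms of this sum exceed $48\alpha/\Lambda^2$.

Fix $t\in[a,b]$. By the hypothesis of Case 2, all but at most $2|S|/\Lambda^9\le\nu$ of the points alive at $a$ satisfy $G_b-\zeta<G_t<G_a+\zeta$. Thus all but at most $3\nu$ points of $R$ are alive at $a$ and satisfy

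$$|G_t-G_a|\le48\alpha/\Lambda^2+\zeta\le\alpha/C.$$

Lemma 5 applies. The points of $R$ born in this window satisfy (10), and there are at least $|S|/\Lambda^{12}$ of them. ∎

*Proof of Proposition 3* Put $\Lambda=2^{n/(28s)}$, so that $\Lambda^{14s}=2^{n/2}$. We have $\log\Gamma^s=O(n^{13/16}\log n)$ and $\log\Lambda=\Omega(n^{7/8})$. Hence, for large $n$, we have $d\le n$, $\Lambda\ge40s\Gamma^s$ and $\Lambda\ge n+6$.

Suppose that $\log_2N\le\Lambda/(2s)$. The given points form a $0$-configuration with $I=[0,N]$, $B=0$ and $\mu=1/2$. We apply Lemma 6 $s$ times. This is allowed because, before each application, at least $2^{n/3}\Lambda^{14}$ points remain and

$$\log_2(4/\mu)\le3+s\log_2N+n/2\le\Lambda.$$

The result is a nonempty $s$-configuration, which is impossible. So $\log_2N>\Lambda/(2s)\ge2^{n/(30s)}$ for large $n$. ∎

### 5.3 Lower Bounds on the Number of Rounds

An affine function that is nonnegative on the cube is a sum of $n+1$ nonnegative *terms*: a constant and, for each $i$, a multiple of $z_i$ or of $1-z_i$.

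**Theorem 3** *Let $n$ be sufficiently large, $3\le s\le n^{1/8}$ and $0<\varepsilon\le1/4$. On instance (9), every $s$-cut method needs at least*

$$2^{2^{n/(50s)}}\log_2(1/\varepsilon)$$

*rounds, even if wide rounds are allowed. In this range the least possible number of rounds on (9) is therefore $2^{2^{\Theta(n/s)}}\log(1/\varepsilon)$.*

*Proof* Put $N_0=\lfloor2^{2^{n/(30(s+1))}}\rfloor$. For $0<\gamma\le1$, replace each stored function $g$ by $1-(1-g)/\gamma$, and keep the zero function. The new maximum is $\max\{0,1-H_t/\gamma\}$. By Lemma 3, Proposition 3 applies to it with $s+1$ functions. This gives:

(∗) If $H_t\ge\gamma$ at $2^{n-s}$ vertices, then $\max H_{t'}>\gamma/2$ for $t\le t'\le t+N_0$.

Here the maximum is over vertices. Since $H_0=1$ and $H_N\le2\varepsilon\le1/2$, we get $N>N_0$.

Suppose that $H_t(\tau)\ge\gamma$ at a vertex $\tau$. For each stored $g$, some term of $1-g$ is at least $\gamma/(n+1)$ at $\tau$. Fixing at most $s$ coordinates preserves these terms. So $H_t\ge\gamma/(n+1)$ at $2^{n-s}$ vertices.

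By (∗) and induction on $i\ge1$, we have $\max H_t>(2n+2)^{-i}$ for $t\le iN_0$. Consequently

$$N>N_0\max\left\{1,\left\lfloor\frac{\log_2(1/(2\varepsilon))}{\log_2(2n+2)}\right\rfloor\right\}\ge\frac{N_0\log_2(1/\varepsilon)}{4\log_2(2n+2)}.$$

As $30(s+1)\le40s$, the lower bound follows for large $n$. The upper bound is (8) with $M=1$. ∎

The thresholds $3$ and $n$ in Theorem 2 are also sharp.

**Proposition 4** *Consider instance (9), with $n\ge3$ and ordinary rounds.*

*(a) No $(n-1)$-cut method terminates with $\varepsilon=0$.*

*(b) Every $2$-cut method with $\varepsilon>0$ needs at least $1/(16\varepsilon)-1$ rounds.*

*Proof* Write a new cut as $u\ge1-h(z)$, with disjunction variable $z_j$. Then $h\ge\min\{H_t,\delta\}$ wherever $z_j\in\{0,1\}$. Call $h$ *$\gamma$-flat* if two of its $z$-coefficients have absolute value at most $\gamma$. In that case, at every vertex $\tau$,

$$h(\tau)\ge a(1-a-\gamma)\qquad\text{for }0\le a\le\min\{H_t(\tau),1/2\}.\tag{14}$$

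Indeed, one of the two coordinates differs from $j$. Move from $\tau$ into the cube by $a$ along it. At the new point $\delta=a$, and $H_t\ge(1-a)a$ by concavity. The move changes $h$ by at most $a\gamma$.

(a) Suppose that $H_t(\tau)>0$. By (14), each $0$-flat new cut has a positive term at $\tau$. Preserve these terms by fixing at most one coordinate for each cut.

Treat the other new cuts in turn. Each has at least $n-1$ nonzero coefficients, and at most $n-2$ coordinates have been fixed. So one of its terms can be made positive by fixing a further coordinate. Hence $H_{t+1}>0$ at some vertex. Induction and Lemma 3 give (a).

(b) Suppose that two opposite vertices have $H_t$-values summing to at least $\gamma$, where $0<\gamma\le1/4$. Split $\gamma$ between them and apply (14). Each $\gamma$-flat cut then has sum at least $\gamma(1-2\gamma)$ on this pair. Being affine, it has the same sum on every opposite pair.

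Any other cut exceeds $\gamma$ at all but at most two vertices. If there is one such cut, choose an opposite pair that avoids its exceptions. If there are two, choose a pair with one vertex outside both exceptional sets. In every case, some opposite pair has $H_{t+1}$-sum at least $\gamma(1-2\gamma)$.

Starting from $\gamma=1/4$, the quantity $1/\gamma$ thus grows by at most $4$ per round. Lemma 3 gives $4\varepsilon\ge1/(4N+4)$. ∎

The coordinate-fixing arguments in the last two proofs adapt the locality argument for resolution space [3].

## 6 Illustrative Numerical Example

We use the instance of [13]. It has $c=-2$, $X=[0,2]$ and two equally likely scenarios, with

$$f(x,\omega)=\min\{-4z:\ -6z\ge r(\omega)+5x,\ z\in\{0,1\}\},\qquad r(\omega_1)=-10,\quad r(\omega_2)=-12.$$

Take $s=1$, $\varepsilon=0$ and $\lambda^0=0$, and break dual ties in favor of $\lambda=0$. Then $\kappa=1$, $M=4$, and the initial cut is $\eta\ge-4$.

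The root master program gives $\bar x=2$. For $\omega_1$ we find $a_0=0$ and $a_1=5x-8$. The pass is interrupted, and $X$ is divided at $x=1.6$. The remaining passes are as follows.

| $Q$ | $\bar x$ | $v(x,\omega_1)$ | $v(x,\omega_2)$ | $V$ | New node bound |
|---|---|---|---|---|---|
| $[0,1.6]$ | $1.6$ | $5x-8$ | $5x-10$ | $-4.2$ | $-6$ |
| $[0,1.6]$ | $1$ | $5x-8$ | $-4$ | $-5.5$ | $-5.6$ |
| $[0,1.6]$ | $0.8$ | $-4$ | $-4$ | $-5.6$ | $-5.6$ |
| $[1.6,2]$ | $2$ | $0$ | $5x-10$ | $-5.6$ | $-4.2$ |

Both children are fathomed. Step 5 returns $x=0.8$ and $z(\omega_1)=z(\omega_2)=1$, with value $-5.6$.

## 7 Conclusion

Under (A1–A3), disjunctive decomposition with first-stage branching reaches accuracy $\varepsilon$ in a number of rounds logarithmic in $1/\varepsilon$, with three stored cuts per scenario. With $n$ stored cuts it closes the gap exactly. For $n\ge3$ and single-variable disjunctions, neither number can be reduced.

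A small pool has an unavoidable cost. Instance (9) is solved in $2^n-1$ rounds with $n$ stored cuts. For large $n$, $3\le s\le n^{1/8}$ and $\varepsilon\le1/4$, it requires $2^{2^{\Theta(n/s)}}\log(1/\varepsilon)$ rounds with $s$ stored cuts, and wide rounds do not change this order. We have not determined the trade-off for $n^{1/8}<s<n$, or the constant in the top exponent.
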